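# CONVERGENCE OF ALESQP WITH DECOUPLED PENALTIES AND UNBOUNDED MULTIPLIERS UNDER A RELATIVE ROBINSON CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theory of ALESQP, the augmented Lagrangian method of Antil, Kouri and Ridzal that keeps equality constraints in its subproblems and satisfies them inexactly. Suppose that the derivative of the objective is pseudomonotone and bounded on bounded sets. Suppose also that the constraint map is affine up to a term with values in an embedded Banach space $V_0$ and with a weak-to-norm continuous derivative. We prove that a weak accumulation point is feasible and stationary if Robinson's condition holds there within $V_0$, the equality Jacobian is onto there, and the equality residual is $o(R^{-1/2})$, where $R$ is the largest penalty parameter. The penalties may remain decoupled forever, the equality constraint may be infinite dimensional, and the multipliers may be unbounded in their original norms.

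The residual condition cannot be relaxed to $O(R^{-1/2})$, even for strongly convex quadratic programs. It is not needed under the constraint qualification of the original analysis. For the semilinear elliptic control problem used to test ALESQP, strict feasibility and the residual condition alone imply that the iterates are relatively compact and accumulate only at Karush–Kuhn–Tucker (KKT) points.

**Key words.** ALESQP; augmented Lagrangian; weak accumulation points; constraint qualification; inexact constraints; state constraints

**AMS subject classifications.** 49M37, 90C30, 90C48, 49K20

## 1. Introduction.

In this paper, we study the ALESQP method of Antil, Kouri and Ridzal [1] for the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=0,\quad T_i(x)\in C_i,\quad i=1,\dots,m. \tag{1.1}$$

Here $g:X\to Y$ acts between real Banach spaces, $T_i$ maps $X$ into a real Hilbert space $Z_i$, and $C_i\subset Z_i$ is nonempty, closed and convex. The method gives each constraint $T_i(x)\in C_i$ its own penalty parameter. It enforces $g(x)=0$ in the subproblems, but only up to a tolerance. In the main part of [1], every $T_i$ equals one bounded linear operator $T$.

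The main results of [1] treat a weak accumulation point $\bar x$ of the iterates. Theorem 5.9 there places $T\bar x$ in the convex hull of $\bigcup_iC_i$. Theorem 5.15 proves stationarity, provided that $\bar x$ is feasible and the equality multipliers have a weak\* accumulation point. Corollary 5.16 obtains such a point from Robinson's condition and a compactness assumption. All three results assume that $T^*$ is injective, that the sets are boundedly regular, and that the penalties eventually increase in unison.

These hypotheses are restrictive when $g$ is a partial differential equation (PDE). Those of Corollary 5.16 force $Y$ to be finite dimensional (Remark 5.5). With pointwise state constraints, the equality multipliers cannot in general be expected to remain bounded in $Y^*$.

The recent successor RALES [2] retains the three structural assumptions. Its first-order theory gives an asymptotic variational inequality and conditional feasibility, and its optimality theorem requires exact equality feasibility and nearly global subproblem minimizers. Börgens, Kanzow and Steck [5], building on [11], prove feasibility and stationarity for a safeguarded method with one penalty parameter. They assume that the constraint map and its derivative are completely continuous and that an extended Robinson condition holds. Our use of pseudomonotonicity, and of an open mapping argument [13] to bound multipliers, comes from that work and from [1]. The weaker constraint qualifications of [4] apply to sequences that are already approximately complementary, a property that an inexact equality constraint can destroy. For semilinear control, Karl, Neitzel and Wachsmuth [12] solve the PDE exactly and keep the control bounds in the subproblems. They assume a bounded penalty term and a linearized Slater condition at the limit. In finite dimensions much weaker qualifications suffice [3, 10], and we do not improve on those.

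We extend this theory in four respects, without using any of the three structural assumptions. First, for affine $T_i$, weak accumulation points satisfy every constraint $T_i(\bar x)\in C_i$ whenever the derivative of the equality-constrained Lagrangian is bounded along the iterates (Theorem 5.1). Second, our main result, Theorem 5.3, gives feasibility and stationarity with unbounded multipliers, infinite-dimensional $Y$ and possibly nonlinear $T_i$. It assumes a bounded pseudomonotone $f'$, a weak-to-norm continuous derivative of the nonlinear part of the constraints, Robinson's condition in a space containing that part, and one of three conditions that control the equality residual. Third, we show that the order in our a priori residual condition is sharp (Proposition 5.8). Coupling a penalty parameter to the accuracy of a PDE solve is familiar from the discretization of Moreau–Yosida methods [9], but in [1, 2] the tolerances need only tend to zero. Fourth, for the strictly feasible semilinear problem of [1, §8.2], we prove subsequential strong convergence to KKT points with no hypothesis on the iterates other than the residual condition (Theorem 6.1). We do not treat the Burgers example of [1].

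Sections 2 and 3 contain the notation and assumptions. Section 4 recalls the algorithm and derives the basic estimate. Section 5 contains the convergence theory, and Section 6 the application.

## 2. Notation.

We write $\langle\cdot,\cdot\rangle$ for dual pairings and $(\cdot,\cdot)$ for inner products, and we identify $Z_i^*$ with $Z_i$. The closed ball of radius $M$ about the origin of $X$ is $B_M^X$. For a closed convex set $C$, the symbols $\mathbf P_C$, $d_C$ and $N_C$ stand for the projection, the distance function and the normal cone. The arrows $\to$, $\rightharpoonup$ and $\rightharpoonup^*$ indicate norm, weak and weak\* convergence. We set $t^\pm=\max\{\pm t,0\}$. The letter $c$ denotes a constant that is independent of the iteration index. Numbered statements of [1] are cited from its preprint.

## 3. Problem Formulation and Assumptions.

We collect the constraints by setting

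$$V:=Y\times Z_1\times\dots\times Z_m,\qquad G:=(g,T_1,\dots,T_m),\qquad D:=\{0\}\times C_1\times\dots\times C_m.$$

Thus $x$ is feasible if and only if $G(x)\in D$. We also write

$$\ell_x(y):=G(x)+G'(x)(y-x),\qquad K:=\{x\in X\mid T_i(x)\in C_i\text{ for all }i\}.$$

*Assumption 3.1 (Problem Data).*

- (B0) Problem (1.1) has a feasible point.
- (B1) The maps $f$ and $G$ are continuously Fréchet differentiable.
- (B2) The derivative $f'$ is bounded on bounded sets and pseudomonotone. That is, $x_k\rightharpoonup x$ and $\limsup\langle f'(x_k),x_k-x\rangle\le0$ imply $\langle f'(x),x-y\rangle\le\liminf\langle f'(x_k),x_k-y\rangle$ for all $y\in X$.
- (B3) There is a Banach space $V_0$, continuously embedded in $V$, such that $G=G_0+\Phi$. Here $G_0:X\to V$ is continuous and affine, $\Phi:X\to V_0$ is Fréchet differentiable, and $x_k\rightharpoonup x$ implies $\Phi'(x_k)\to\Phi'(x)$ in $\mathcal L(X,V_0)$.

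Assumptions (B0) and (B1) are in force throughout. Assumption (B2) combines (A6) and (A8) of [1], and its pseudomonotonicity part holds whenever $f$ is convex. The space $V_0$ need not be dense or closed in $V$. For $\xi\in V^*$, let $\|\xi\|_*$ be the norm in $V_0^*$ of the restriction of $\xi$ to $V_0$.

**DEFINITION 3.2.** A point $\bar x\in X$, feasible or not, is *$V_0$-regular* if

$$V_0\cap\big(\ell_{\bar x}(X)-D\big)\ \text{ is a neighborhood of $0$ in }V_0. \tag{3.1}$$

A feasible point $\bar x$ is *stationary with multiplier $\bar\xi\in V_0^*$* if

$$\langle f'(\bar x),y-\bar x\rangle+\langle\bar\xi,\ell_{\bar x}(y)-d\rangle\ge0\quad\text{for all }y\in X,\ d\in D\text{ with }\ell_{\bar x}(y)-d\in V_0. \tag{3.2}$$

For every $V_0$, condition (3.2) implies the primal first-order condition: $\langle f'(\bar x),y-\bar x\rangle\ge0$ whenever $\ell_{\bar x}(y)\in D$. Three choices of $V_0$ illustrate the definition.

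If $V_0=V$, then (3.1) is the extended Robinson condition and (3.2) is the usual KKT system. If $G$ is affine, we may take $V_0=\{0\}$, and (3.1) reduces to (B0). If the $T_i$ are affine and $V_0=Y\times\{0\}$, then (B3) says that $g'$ is sequentially weak-to-norm continuous. In this last case, at a zero of $g$, conditions (3.1) and (3.2) read

$$0\in\operatorname{int}g'(\bar x)(K-\bar x), \tag{3.3}$$

$$-(f'(\bar x)+g'(\bar x)^*\bar\zeta)\in N_K(\bar x)\quad\text{with }\bar\zeta\in Y^*. \tag{3.4}$$

Condition (3.3) is the constraint qualification (5.20) of [1].

*Remark 3.3 (Form of Stationarity).* In [1], stationarity is written with $T^*N_C(T\bar x)$, where $C=\bigcap_iC_i$, in place of $N_K(\bar x)$. The argument given there establishes (3.4), and we read [1] in that sense. The two cones agree if $T$ is onto. They differ, for example, if $T$ is compact and injective on $\ell^2$ and $C=\{0\}$.

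## 4. The Augmented Lagrangian Iteration.

The following is Algorithm 4.1 of [1], whose updates derive from [6]. Our only change is to permit $K_0=\infty$, in which case the penalties are never coupled.

**Algorithm 4.1.** Choose $\lambda_i^1\in Z_i$, positive numbers $r_i^1,\tau_i^0,\nu_i,\alpha_i,\beta_i$, factors $\eta_i,\bar\eta>1$, numbers $\theta_i\in(0,1)$ and $\gamma_i\in(0,\frac12)$, an index $K_0\in\mathbb N\cup\{\infty\}$, and null sequences $\delta_k,\varepsilon_k\ge0$. Write $\theta_i^k=\min\{1/r_i^k,\theta_i\}$ and set $\tau_i^1=\tau_i^0(\theta_i^1)^{\alpha_i}$. For $k=1,2,\dots$:

1. Find $(x_k,\zeta_k)\in X\times Y^*$ with $\|g(x_k)\|\le\delta_k$ and $\|e_k\|\le\varepsilon_k$, where
$$s_i^k:=\mathbf P_{C_i}\big(T_i(x_k)+\lambda_i^k/r_i^k\big),\qquad \Lambda_i^k:=\lambda_i^k+r_i^k\big(T_i(x_k)-s_i^k\big),$$
$$\xi_k:=(\zeta_k,\Lambda_1^k,\dots,\Lambda_m^k),\qquad e_k:=f'(x_k)+G'(x_k)^*\xi_k.$$
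2. Flag constraint $i$ if $\|\Lambda_i^k-\lambda_i^k\|>r_i^k\tau_i^k$. If $k>K_0$, replace each $\eta_i$ by $\bar\eta$, and flag all constraints if one is flagged. For flagged $i$, set $r_i^{k+1}=\eta_ir_i^k$ and $\tau_i^{k+1}=\tau_i^0(\theta_i^{k+1})^{\alpha_i}$. For the others, set $r_i^{k+1}=r_i^k$ and $\tau_i^{k+1}=\tau_i^k(\theta_i^{k+1})^{\beta_i}$.
3. Set $\lambda_i^{k+1}=\Lambda_i^k$ if $\|\Lambda_i^k\|\le\nu_i(r_i^{k+1})^{\gamma_i}$, and $\lambda_i^{k+1}=\lambda_i^k$ otherwise.

The stopping test compares $\|g(x_k)\|$, $\|e_k\|$ and $\max_id_{C_i}(T_i(x_k))$ with fixed positive tolerances. As in [1], we disregard this test and assume that Step 1 can always be carried out. We call the resulting infinite sequence a *run*.

### 4.1. Properties of the Iterates.

Define

$$E_i^k:=\frac{\|\Lambda_i^k-\lambda_i^k\|^2}{r_i^k},\qquad E_k:=\sum_{i=1}^mE_i^k,\qquad R_k:=\max_ir_i^k.$$

Since $s_i^k\in C_i$, we have

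$$d_{C_i}(T_i(x_k))\le\|T_i(x_k)-s_i^k\|=(E_i^k/r_i^k)^{1/2}. \tag{4.1}$$

The first lemma is a version of [1, Lemma 5.2 and Corollary 5.5] for one constraint at a time.

**LEMMA 4.2.** *For each $i$ we have $\|\lambda_i^k\|\le c(r_i^k)^{\gamma_i}$. Moreover, either $r_i^k\to\infty$, or $r_i^k$ is eventually constant and $\Lambda_i^k-\lambda_i^k\to0$.*

*Proof.* The penalties are nondecreasing, so Step 3 and induction give $\|\lambda_i^k\|\le\max\{\|\lambda_i^1\|,\nu_i(r_i^k)^{\gamma_i}\}$. If $r_i^k\not\to\infty$, then constraint $i$ is flagged only finitely often. Thereafter $\|\Lambda_i^k-\lambda_i^k\|\le r_i^k\tau_i^k$ and $\tau_i^{k+1}\le\theta_i^{\beta_i}\tau_i^k$. ∎

The next lemma refines [1, Proposition 5.7] by retaining the negative term $-\frac12E_i^k$. This term yields feasibility and absorbs the error in the equality constraint.

**LEMMA 4.3.** *There is a null sequence $\omega_k\ge0$ such that, for all $i$ and $k$,*

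$$(\Lambda_i^k,d_i-T_i(x_k))\le\omega_k-\tfrac12E_i^k\quad\forall\,d_i\in C_i, \tag{4.2}$$

$$\|\Lambda_i^k\|\le c\,(r_i^k)^{1/2}\big(1+(E_i^k)^{1/2}\big). \tag{4.3}$$

*Moreover, for all $y\in X$ and $d\in D$,*

$$\langle f'(x_k),x_k-y\rangle+\tfrac12E_k\le\langle\xi_k,\ell_{x_k}(y)-d\rangle-\langle\zeta_k,g(x_k)\rangle+m\omega_k+\varepsilon_k\|x_k-y\|. \tag{4.4}$$

*Proof.* We drop the indices $i$ and $k$ and put $w=\Lambda-\lambda=r(T(x)-s)$. The projection inequality gives $(\Lambda,d_i-s)\le0$. Hence

$$(\Lambda,d_i-T(x))\le-\frac{(\Lambda,w)}r=-E-\frac{(\lambda,w)}r\le-\frac E2+\min\Big\{\frac{\|\lambda\|^2}{2r},\frac{\|\lambda\|\,\|w\|}r\Big\}.$$

By Lemma 4.2, the first entry of the minimum tends to zero if $r\to\infty$, and the second does so otherwise. Letting $\omega_k$ be the largest of these $m$ minima proves (4.2). Estimate (4.3) follows from $\|\Lambda\|\le\|\lambda\|+\sqrt{rE}$ and Lemma 4.2.

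Finally, the definition of $e_k$ gives

$$\langle f'(x_k)-e_k,x_k-y\rangle=\langle\xi_k,\ell_{x_k}(y)-d\rangle+\langle\xi_k,d-G(x_k)\rangle.$$

Applying (4.2) to the last term proves (4.4). ∎

## 5. Convergence Theory.

In Sections 5.1 and 5.2 we fix a run and an infinite index set $J$ along which $x_k\rightharpoonup\bar x$. Limits and bounds in those sections refer to $k\in J$.

### 5.1. Convergence to Feasible Points.

We begin in the setting of [1]. Put $F(x,\zeta):=f'(x)+g'(x)^*\zeta$ and $F_k:=F(x_k,\zeta_k)$. Assumption (A5) of [1] states that $x_k\rightharpoonup x$, $\zeta_k\rightharpoonup^*\zeta$ and $\limsup\langle F(x_k,\zeta_k),x_k-x\rangle\le0$ imply

$$\langle F(x,\zeta),x-y\rangle\le\liminf\langle F(x_k,\zeta_k),x_k-y\rangle\quad\forall\,y\in K.$$

**THEOREM 5.1.** *Let the maps $T_i$ be affine.*

(a) *We have $E_k\le c(1+\|F_k\|)$. If $\|F_k\|/r_i^k\to0$ for each $i$ with $r_i^k\to\infty$, then $d_{C_i}(T_i(x_k))\to0$ for all $i$, and $\bar x\in K$.*

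(b) *Suppose that $\bar x\in K$, that $\|g(\cdot)\|$ is weakly lower semicontinuous, that $\zeta_k\rightharpoonup^*\bar\zeta$, and that (A5) holds. Then $g(\bar x)=0$, condition (3.4) holds, and $E_k\to0$.*

*Proof.* For $y\in K$, take $d=(0,T_1(y),\dots,T_m(y))$ in (4.4). Since the $T_i$ are affine, we obtain

$$\langle F_k,x_k-y\rangle+\tfrac12E_k\le o(1). \tag{5.1}$$

The set $K$ is nonempty and $\{x_k\}$ is bounded, so the estimate in (a) follows. The right side of (4.1) then tends to zero: by hypothesis if $r_i^k\to\infty$, and by Lemma 4.2 otherwise. The function $d_{C_i}\circ T_i$ is convex and continuous, hence weakly lower semicontinuous. Thus $\bar x\in K$.

In (b), lower semicontinuity gives $g(\bar x)=0$. Inequality (5.1) with $y=\bar x$ verifies the premise of (A5). Therefore $\langle F(\bar x,\bar\zeta),\bar x-y\rangle\le-\frac12\limsup E_k$ for all $y\in K$. This gives (3.4), and the choice $y=\bar x$ gives $E_k\to0$. ∎

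In particular, the convex hull in [1, Corollary 5.10] can be replaced by the intersection. The feasibility hypothesis of [1, Theorem 5.15] is redundant if $f'$ and $g'$ are bounded along the iterates. Example 5.9 shows that the norm convergence in (a) cannot be replaced by the weak\* convergence assumed in [1, Theorem 5.9].

### 5.2. Convergence to Stationary Points.

We now remove the bound on the multipliers. The following lemma takes the place of the compactness assumptions in [1, 5]. The values $G(x_k)$ need not converge in norm, but the linearizations do.

**LEMMA 5.2.** *Let (B3) hold. Then $\ell_{x_k}-\ell_{\bar x}$ has values in $V_0$ and tends to zero in $V_0$, uniformly on bounded subsets of $X$. Moreover, $G(x_k)\rightharpoonup G(\bar x)$ in $V$ and $g(\bar x)=0$.*

*Proof.* For any $t_k\in[0,1]$, we have $\bar x+t_k(x_k-\bar x)\rightharpoonup\bar x$. Hence

$$\kappa_k:=\sup_{t\in[0,1]}\|\Phi'(\bar x+t(x_k-\bar x))-\Phi'(\bar x)\|_{\mathcal L(X,V_0)}\to0.$$

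The affine part of $G$ cancels in the difference

$$\ell_{x_k}(y)-\ell_{\bar x}(y)=\big[\Phi(x_k)-\Phi(\bar x)-\Phi'(\bar x)(x_k-\bar x)\big]+\big(\Phi'(x_k)-\Phi'(\bar x)\big)(y-x_k).$$

By the mean value inequality, its norm in $V_0$ is at most $\kappa_k(\|x_k-\bar x\|+\|y-x_k\|)$. Taking $y=x_k$ shows that $G(x_k)=\ell_{\bar x}(x_k)+o(1)\rightharpoonup G(\bar x)$. Since $g(x_k)\to0$, we get $g(\bar x)=0$. ∎

**THEOREM 5.3 (Main Theorem).** *Let (B0)–(B3) hold, and let $K_0\in\mathbb N\cup\{\infty\}$. Suppose that $\bar x$ is $V_0$-regular or, alternatively, that $\|\xi_k\|_*$ is bounded. Suppose further that one of the following holds:*

(a) *$Y\times\{0\}\subset V_0$;*

(b) *$\liminf\langle\zeta_k,g(x_k)\rangle\ge0$;*

(c) *$g'(\bar x)$ is onto and $R_k\|g(x_k)\|^2\to0$.*

*Then $\bar x$ is feasible and $\|\xi_k\|_*$ is bounded. Every weak\* cluster point $\bar\xi\in V_0^*$ of the restrictions of $\xi_k$ to $V_0$ is a multiplier with which $\bar x$ is stationary. In addition,*

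$$E_k\to0,\qquad r_i^k\,d_{C_i}(T_i(x_k))^2\to0\quad\forall\,i,\qquad\langle f'(x_k),x_k-\bar x\rangle\to0. \tag{5.2}$$

*Proof.* *Step 1: The equality residual.* We claim that

$$-\langle\zeta_k,g(x_k)\rangle\le o(1)\,\big(1+E_k+\|\xi_k\|_*\big). \tag{5.3}$$

This is immediate in case (b). In case (a), the map $y\mapsto(y,0)$ from $Y$ into $V_0$ is bounded by the closed graph theorem. Hence $|\langle\zeta_k,g(x_k)\rangle|\le c\,\delta_k\|\xi_k\|_*$.

In case (c), the operator $g'(\bar x)^*$ is bounded below, and $G'(x_k)\to G'(\bar x)$ in norm by (B3). For large $k$, the definition of $e_k$, (B2) and (4.3) therefore give

$$\|\zeta_k\|\le c\|g'(x_k)^*\zeta_k\|\le c\Big(1+\sum_i\|\Lambda_i^k\|\Big)\le c\sqrt{R_k}\,\big(1+\sqrt{E_k}\big).$$

Multiplying by $\|g(x_k)\|$ proves (5.3).

Combining (4.4), (5.3) and Lemma 5.2, we find for each $M>0$ a null sequence $\sigma_k$ such that

$$\langle f'(x_k),x_k-y\rangle+\tfrac12E_k\le\langle\xi_k,\ell_{\bar x}(y)-d\rangle+\sigma_k\big(1+E_k+\|\xi_k\|_*\big) \tag{5.4}$$

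for all large $k$, simultaneously for all $y\in B_M^X$ and $d\in D$.

*Step 2: Boundedness of $E_k$ and $\|\xi_k\|_*$.* Suppose first that $\bar x$ is $V_0$-regular. The sets

$$Q_M:=V_0\cap\big(\ell_{\bar x}(B_M^X)-D\big),\qquad M\in\mathbb N,$$

are convex and increasing, and their union contains an open ball $U\subset V_0$ about the origin. By Baire's theorem, the closure in $V_0$ of some $Q_M$ contains a ball $v+B_{2\rho}^{V_0}$ with $v\in U$ and $\rho>0$. Increase $M$ so that $-v\in Q_M$. By convexity, the closure of $Q_M$ then contains $B_\rho^{V_0}$, and so

$$\inf_{v'\in Q_M}\langle\xi_k,v'\rangle\le-\rho\|\xi_k\|_*.$$

By (B2), the first term in (5.4) is bounded uniformly over $y\in B_M^X$. Taking the infimum in (5.4) gives

$$\tfrac12E_k+\rho\|\xi_k\|_*\le c+\sigma_k\big(1+E_k+\|\xi_k\|_*\big).$$

Thus both sequences are bounded.

Suppose instead that $\|\xi_k\|_*$ is bounded. Take a feasible $y$ and $d=G(y)$. Then

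$$\ell_{\bar x}(y)-d=\Phi(\bar x)+\Phi'(\bar x)(y-\bar x)-\Phi(y)\in V_0,$$

and (5.4) shows that $E_k$ is bounded.

*Step 3: Feasibility.* By Step 2, (4.1) and Lemma 4.2, we have $d_{C_i}(T_i(x_k))\to0$ for every $i$. Lemma 5.2 gives $T_i(x_k)\rightharpoonup T_i(\bar x)$ and $g(\bar x)=0$. Since the $C_i$ are closed and convex, $G(\bar x)\in D$.

*Step 4: Stationarity.* The last term in (5.4) now tends to zero, and we may choose $y=\bar x$ and $d=G(\bar x)$. This gives

$$\limsup\big(\langle f'(x_k),x_k-\bar x\rangle+\tfrac12E_k\big)\le0.$$

The premise of pseudomonotonicity therefore holds. Its conclusion for $y=\bar x$ is $\liminf\langle f'(x_k),x_k-\bar x\rangle\ge0$, and (5.2) follows. Finally, if $y\in X$ and $d\in D$ satisfy $v:=\ell_{\bar x}(y)-d\in V_0$, then (B2) and (5.4) yield

$$\langle f'(\bar x),\bar x-y\rangle\le\liminf\langle f'(x_k),x_k-y\rangle\le\liminf\langle\xi_k,v\rangle\le\langle\bar\xi,v\rangle.$$

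This is (3.2). ∎

Cluster points $\bar\xi$ exist by the Banach–Alaoglu theorem. If $f$ is strongly convex, the last limit in (5.2) implies that $x_k\to\bar x$ in norm.

**COROLLARY 5.4.** *Let (B2) hold, let the $T_i$ be affine, and let $g'$ be sequentially weak-to-norm continuous. If $\bar x$ satisfies (3.3), then it is feasible, $\{\zeta_k\}_{k\in J}$ is bounded in $Y^*$, and (3.4) holds.*

*Proof.* Take $V_0=Y\times\{0\}$. Lemma 5.2 gives $g(\bar x)=0$, so (3.3) is $V_0$-regularity. Apply Theorem 5.3(a). ∎

*Remark 5.5 (Comparison with [1]).* Corollary 5.4 is [1, Corollary 5.16] without feasibility of $\bar x$, without (A2)–(A4), and without coupled penalties. It also omits the requirement that $g'(x)^*$ be sequentially weak\*-to-norm continuous. That requirement excludes every infinite-dimensional $Y$. Indeed, (3.3) makes $g'(\bar x)^*$ bounded below, so every weak\* null sequence in $Y^*$ would be norm null. By the Josefson–Nissenzweig theorem [7, Ch. XII], this happens only if $\dim Y<\infty$.

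**COROLLARY 5.6.** *Let $G$ be affine with $g'$ onto, and let $f$ be convex with $f'$ bounded on bounded sets. If $R_k\|g(x_k)\|^2\to0$, then $\bar x$ is a global minimizer of (1.1), whether or not Lagrange multipliers exist.*

*Proof.* Apply Theorem 5.3(c) with $V_0=\{0\}$, and use the convexity of $f$. ∎

*Remark 5.7 (Choice of Tolerances).* Condition (b) holds if Step 1 also drives $\|\zeta_k\|\,\|g(x_k)\|$ to zero. The limit in (c) can be enforced a priori. The basic rule of [1, Remark 4.2] multiplies $\delta_k$ by one factor $q\in(0,1)$ when some penalty increases, and by another factor in $(0,1)$ otherwise. Then $R_k\delta_k^2\to0$ provided that $q^2\max\{\bar\eta,\eta_1,\dots,\eta_m\}<1$. The experiments in [1] use $q=1/4$ and growth factor $5$, so they meet this requirement.

### 5.3. Sharpness.

Neither part of condition (c) can be omitted, and the order of the residual is optimal.

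**PROPOSITION 5.8.** *Let $m=1$ and $\lambda_1^1=0$. Fix $\kappa>0$ and any admissible parameters for Steps 2 and 3. There is a problem with a strongly convex quadratic $f$, affine $G$ and surjective $g'$, together with a run for which*

$$e_k=0,\qquad\|g(x_k)\|=\delta_k=\kappa R_k^{-1/2}\to0,$$

*such that $x_k$ converges in norm to a feasible point that is not stationary.*

*Proof.* We drop the constraint index. Let $I=(0,2/r^1)$, $X=\mathbb R\times L^2(I)$ and $Y=Z=L^2(I)$. Set

$$f(a,w)=\tfrac12a^2+\tfrac12\|w\|^2,\qquad g(a,w)=w,\qquad T(a,w)=a+w,\qquad C=\{z\le0\text{ a.e.}\}.$$

The feasible set is $(-\infty,0]\times\{0\}$, and the origin is the only stationary point.

We construct the run inductively. Suppose that $0\le\lambda^k\le\kappa r^k/2$ and that $\lambda^k$ vanishes outside a set of measure at most $1/r^1$. Choose $I_k\subset I$ of measure $1/r^k$ on which $\lambda^k=0$, and let $\chi_k$ be its characteristic function. For $x_k=(-\kappa/2,\kappa\chi_k)$ we obtain

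$$\Lambda^k=\big(\lambda^k+r^kT(x_k)\big)^+=\tfrac12\kappa r^k\chi_k.$$

The $a$-component of $e_k$ is $-\kappa/2+\int_I\Lambda^k=0$. The $w$-component vanishes for $\zeta_k=-\kappa\chi_k-\Lambda^k$. Both outcomes of Step 3 preserve the induction hypothesis, and $\|g(x_k)\|=\kappa(r^k)^{-1/2}$.

The functions $\Lambda^k$ and $\lambda^k$ have disjoint supports, so $\|\Lambda^k-\lambda^k\|\ge\frac12\kappa\sqrt{r^k}$. Lemma 4.2, whose proof does not involve $\delta_k$, forces $r^k\to\infty$. Hence $\delta_k\to0$ and $x_k\to(-\kappa/2,0)$. ∎

*Example 5.9 (An Infeasible Weak Limit).* Let $X=Z_1=Z_2=\mathbb R\times\ell^2$ and $Y=\ell^2$. Take $f=0$, let $T_1=T_2$ be the identity, and set

$$g(a,w)=(2^{-n}w_n)_{n\ge1},\qquad C_1=\{\|w\|\le a\},\qquad C_2=\{a\le1\}.$$

The point $(\frac12,0)$ is feasible and interior to both sets, so (A0)–(A4) of [1] hold. Choose $\lambda_i^1=0$, $r_i^1=\tau_i^0=1$, $\eta_i=\bar\eta=2$ and $\nu_i=\frac12$. Let $x_k=(2,4\varphi_k)$, where $\varphi_k$ is the $k$th unit vector of $\ell^2$.

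Since $\mathbf P_{C_1}(x_k)=(3,3\varphi_k)$, induction shows that $\lambda_i^k=0$, $r_i^k=R_k=2^{k-1}$, and

$$\Lambda_1^k=R_k(-1,\varphi_k),\qquad\Lambda_2^k=R_k(1,0).$$

With $\zeta_k=-2^kR_k\varphi_k$ we have $e_k=0$ and $R_k\|g(x_k)\|^2\to0$. However, $x_k\rightharpoonup(2,0)\notin C_2$. Thus surjectivity cannot be dropped from Theorem 5.3(c). Also $F_k/R_k=(0,-\varphi_k)\rightharpoonup0$, so hypothesis (5.15) of [1, Theorem 5.9] holds and does not imply feasibility.

## 6. Application to a Semilinear Elliptic Control Problem.

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$. Let $\alpha>0$, $u_d,z_a,z_b\in L^2(\Omega)$ and $u_a\in C(\overline\Omega)$. We consider the problem of [1, §8.2],

$$\begin{aligned}&\min\ \tfrac12\|u-u_d\|^2+\tfrac\alpha2\|z\|^2\\&\text{subject to}\quad g(u,z):=-\Delta u+u^3-z=0,\qquad u\ge u_a,\qquad z\ge z_a,\qquad z\le z_b.\end{aligned} \tag{6.1}$$

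Here $X=H_0^1\times L^2$ and $Y=H^{-1}$. The three inequalities, numbered in the order shown, are penalized separately in $L^2$. In this section unmarked norms are $L^2$ norms, and $H_0^1$ carries the norm $\|\nabla\cdot\|$. We use the following standard facts; see [8, Ch. 7–8].

- (P1) The space $H_0^1$ embeds in $L^6$, and compactly in $L^s$ for $s<6$. For $s>3/2$, the operator $(-\Delta)^{-1}$ is compact from $L^s$ into the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.
- (P2) For $0\le b\in L^3$, the operator $-\Delta+b:H_0^1\to H^{-1}$ has an order-preserving inverse of norm at most one. The solution $u$ of $g(u,z)=0$ is nondecreasing in $z$.
- (P3) If $0\le b\in L^\infty$ and $0\le h\in L^2$ with $h\ne0$, then $(-\Delta+b)^{-1}h>0$ in $\Omega$.

By (P1), solutions of the state equation are continuous on $\overline\Omega$.

**THEOREM 6.1.** *Suppose that (6.1) has a feasible pair $(\hat u,\hat z)$ with $\hat u>u_a$ on $\overline\Omega$. Consider any run with $R_k\|g(x_k)\|_{H^{-1}}^2\to0$. Then $\{x_k\}$ is relatively compact in $X$ and $E_k\to0$, so the stopping test is met after finitely many iterations. Every accumulation point $(\bar u,\bar z)$ is feasible, and there are $\bar\zeta\in L^{7/3}$ and a finite Borel measure $\bar\mu\ge0$ on $\overline\Omega$ such that*

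$$\begin{aligned}(\bar u-u_d,\phi)+(\bar\zeta,-\Delta\phi+3\bar u^2\phi)&=\textstyle\int\phi\,d\bar\mu&&\forall\,\phi\in H_0^1\text{ with }\Delta\phi\in L^2,\\(\alpha\bar z-\bar\zeta,z-\bar z)&\ge0&&\forall\,z\in L^2\text{ with }z_a\le z\le z_b,\\\textstyle\int(\bar u-u_a)\,d\bar\mu&=0.\end{aligned} \tag{6.2}$$

*Proof.* Write $x_k=(u_k,z_k)$, $g_k=g(x_k)$, $e_k=(e_k',e_k'')$ and $A_k=-\Delta+3u_k^2$. The projection formulas give

$$\mu_k:=-\Lambda_1^k\ge0,\qquad\Lambda_2^k=-\big(\lambda_2^k+r_2^k(z_k-z_a)\big)^-,\qquad\Lambda_3^k=\big(\lambda_3^k+r_3^k(z_k-z_b)\big)^+.$$

The $u$-component of the definition of $e_k$ shows that $\zeta_k=p_k+q_k$, where

$$A_kp_k=u_d-u_k+e_k',\qquad A_kq_k=\mu_k.$$

By (P2), $q_k\ge0$. Testing the first equation with $p_k$ yields

$$\|\nabla p_k\|^2+3\|u_kp_k\|^2\le c\|\nabla p_k\|+|\Omega|^{1/2}\|u_kp_k\|,$$

so $p_k$ is bounded in $H_0^1$. The $z$-component reads

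$$q_k=\alpha z_k+\Lambda_2^k+\Lambda_3^k-b_k, \tag{6.3}$$

where $b_k:=p_k+e_k''$ is bounded in $L^2$. Finally, (4.3) and the residual condition imply that, for each fixed $c$,

$$c\,\|g_k\|_{H^{-1}}\|\mu_k\|\le\tfrac12E_1^k+o(1). \tag{6.4}$$

*Step 1: The iterates are bounded.* Put $t_k=\alpha+r_3^k$ and

$$a_k:=|z_a|+|z_b|+|\lambda_2^k|/r_2^k+|\lambda_3^k|/r_3^k+|b_k|/\alpha.$$

By Lemma 4.2, $a_k$ is bounded in $L^2$. We claim that, almost everywhere,

$$z_k\ge-a_k,\qquad|q_k/t_k-z_k^+|\le a_k. \tag{6.5}$$

Where $z_k<-a_k$, we would have $\Lambda_3^k=0$, and (6.3) would give $q_k<0$. This proves the first inequality. Next, $\Lambda_2^k\le0$ and $\Lambda_3^k\le r_3^k(z_k^++a_k)$ give $q_k\le t_k(z_k^++a_k)$. The lower bound $q_k\ge t_k(z_k^+-a_k)$ is trivial where $z_k\le a_k$. Elsewhere it follows from (6.3), because there $\Lambda_2^k=0$ and $\Lambda_3^k\ge r_3^k(z_k-a_k)$.

Testing $-\Delta u_k+u_k^3=z_k+g_k$ with $-u_k^-$ and using (6.5) shows that $u_k^-$ is bounded in $H_0^1$. Subtracting the equations for $\hat u$ and $u_k$ gives

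$$A_k(\hat u-u_k)=\hat z-z_k-g_k-(\hat u-u_k)^2(\hat u+2u_k).$$

Where $\hat u+2u_k<0$, we have $|u_k|\le|\hat u|+u_k^-$. Hence

$$-(\hat u-u_k)^2(\hat u+2u_k)\le12\,(|\hat u|+u_k^-)^3,$$

and the right side is bounded in $L^2$ by (P1). We test the identity with $q_k\ge0$ and use (4.2) with $d_1=\hat u$. Since $\|\nabla q_k\|\le c\|\mu_k\|$, we obtain

$$\tfrac12E_1^k-\omega_k\le(\mu_k,\hat u-u_k)\le-(q_k,z_k)+c\|q_k\|+c\|g_k\|_{H^{-1}}\|\mu_k\|.$$

By (6.4) and the first part of (6.5), it follows that $(q_k,z_k^+)\le c(1+\|q_k\|)$. Dividing by $t_k\ge\alpha$ and using the second part of (6.5) gives $\|z_k^+\|^2\le c(1+\|z_k^+\|)$. Thus $z_k$ is bounded in $L^2$. Testing the state equation with $u_k$ then bounds $u_k$ in $H_0^1$.

*Step 2: The sequence $\mu_k$ is bounded in $L^1$.* Suppose not. Along a subsequence, $\|\mu_k\|_{L^1}\to\infty$, $x_k\rightharpoonup(\bar u,\bar z)$, and $\mu_k/\|\mu_k\|_{L^1}$ converges weakly\* to a probability measure $\pi$ on $\overline\Omega$. By (P1), $g(\bar u,\bar z)=0$.

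Let $\tilde u_k=(-\Delta)^{-1}(z_k-u_k^3)$. Then $\|\nabla(u_k-\tilde u_k)\|=\|g_k\|_{H^{-1}}$, and (P1) shows that $\tilde u_k\to\bar u$ uniformly. Inequality (4.2) with $d_1=u_a$, together with (6.4), gives $(\mu_k,\tilde u_k-u_a)\le o(1)$. Consequently,

$$\int(\bar u-u_a)\,d\pi\le0. \tag{6.6}$$

On $\partial\Omega$ we have $\bar u=\hat u>u_a$, so $\pi(\Omega)>0$.

Now consider the slack $h_k:=z_b-s_3^k\ge0$. It is bounded in $L^2$ and satisfies $\Lambda_3^kh_k=0$. With $\phi_k:=A_k^{-1}h_k$, equation (6.3) yields

$$(\mu_k,\phi_k)=(q_k,h_k)\le(\alpha z_k-b_k,h_k)\le c. \tag{6.7}$$

The sequence $\phi_k$ is bounded in $H_0^1$, so $-\Delta\phi_k=h_k-3u_k^2\phi_k$ is bounded in $L^2$. Along a further subsequence, $h_k\rightharpoonup h\ge0$ in $L^2$ and $\phi_k\to\bar\phi=(-\Delta+3\bar u^2)^{-1}h$ uniformly. Dividing (6.7) by $\|\mu_k\|_{L^1}$ gives $\int\bar\phi\,d\pi\le0$. Since $\pi(\Omega)>0$, fact (P3) forces $h=0$. That is, $s_3^k\rightharpoonup z_b$.

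The negative part of $z_k-s_3^k=(\Lambda_3^k-\lambda_3^k)/r_3^k$ tends to zero in $L^2$ in both cases of Lemma 4.2, because $\Lambda_3^k\ge0$. Therefore $\bar z\ge z_b\ge\hat z$. By (P2), $\bar u\ge\hat u>u_a$ on $\overline\Omega$, which contradicts (6.6).

*Step 3: Application of Theorem 5.3.* Take

$$V_0=L^{7/4}\times C(\overline\Omega)\times\{0\}\times\{0\},\qquad\Phi(u,z)=(u^3,0,0,0).$$

Assumption (B3) follows from Hölder's inequality and the compact embedding of $H_0^1$ in $L^{21/4}$. Assumption (B2) holds because $f$ is convex and quadratic, and $g'(x)$ is onto for every $x$ by (P2).

We have $0\le q_k\le(-\Delta)^{-1}\mu_k$. By (P1) and duality, $\|q_k\|_{L^{7/3}}\le c\|\mu_k\|_{L^1}$. Step 2 therefore shows that $\|\xi_k\|_*$ is bounded, and Theorem 5.3(c) applies to every weakly convergent subsequence. Its limit $\bar x=(\bar u,\bar z)$ is feasible and stationary, with a multiplier $(\bar\zeta,-\bar\mu,0,0)$ in which $\bar\mu\ge0$. The three lines of (6.2) follow from (3.2) with the respective choices

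- $y=(\bar u\pm\phi,\bar z)$ and $d=G(\bar x)$;
- $y=(\bar u,z)$ and $d=(0,\bar u,z,z)$;
- $y=\bar x$ and $d=(0,u_a,\bar z,\bar z)$.

By (5.2), along this subsequence,

$$\|u_k-\bar u\|^2+\alpha\|z_k-\bar z\|^2=\langle f'(x_k)-f'(\bar x),x_k-\bar x\rangle\to0.$$

Moreover, $-\Delta u_k=z_k-u_k^3+g_k$ converges in $H^{-1}$, so $x_k\to\bar x$ in $X$. By Step 1, every subsequence has a weakly convergent subsequence. Hence $\{x_k\}$ is relatively compact and $E_k\to0$ along the whole run. The claim about the stopping test follows from (4.1). ∎

*Remark 6.2 (Omitted Constraints).* The theorem remains valid if some of the three inequalities are absent, once the corresponding terms are deleted. Without the state constraint, $\mu_k=q_k=0$ and (6.5) already bounds $z_k$. Without the upper control bound, take $t_k=\alpha$ and $h_k=1$, so that the conclusion $h=0$ is the contradiction in Step 2. For the state-constrained data of [1, §8.2], we have $u_a\le-1/6$ and the pair $(0,0)$ is strictly feasible. Together with Remark 5.7, this covers the function-space form of all three scenarios tested there.
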